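# The (Computational) Price of Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

When most candidate instruments are valid, a linear causal effect can be recovered by taking a median, and ensemble methods such as ModeIV suggest that nonlinear effects cost little more. We show that this is true of the data required but not of the computation. We consider $n$ observations of $k$ independent, individually weak and possibly discrete instruments. Effects are heterogeneous, and an unknown minority of the instruments may change both the outcome and the treatment effect in arbitrary ways. As $k$ grows, the nonlinear effect curve can be estimated consistently if and only if $n/k\to\infty$. Yet under the sparse learning-parity-with-noise assumption, no polynomial-time estimator is consistent at any sample size polynomial in $k$, even if 99% of the instruments are valid. We also locate the barrier. For $d\ge2$, the $d$th derivative of the curve becomes estimable in polynomial time at $n\approx k^{d/2}$, and we give an algorithm that attains this threshold.

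## 1 Introduction

Instrumental variable (IV) methods remove unobserved confounding by using variables that move the treatment and have no other connection to the outcome. This second requirement is hard to defend. In Mendelian randomization there are often hundreds of candidate genetic variants, and some of them almost surely act through other pathways. A standard response is to assume only that a majority are valid.

For a constant linear effect, this assumption is cheap to use: compute one estimate per instrument and take a median or a mode. Hartford et al. (2020) carried the idea over to nonlinear effects. Their model lets invalid instruments enter the response function arbitrarily. Their procedure, ModeIV, runs a nonlinear IV estimator once per instrument and averages the tightest cluster of predictions.

Their guarantee assumes that each instrument identifies the whole response function. A genetic variant with three values supplies three equations, so it cannot identify an unrestricted function of a continuous treatment. The guarantee also says nothing about how much data is needed when there are many instruments. This leaves the motivating question open. Can a valid majority of weak instruments deliver a nonlinear effect, and at what cost?

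This paper answers that question. The table gives the sample size at which consistent estimation becomes possible as $k\to\infty$. Entries in the last column are sharp in the exponent of $k$.

| Target | Valid set and first stage known | Valid set unknown | Valid set unknown, polynomial time |
|---|---|---|---|
| $d$th-order effect, $d\ge2$ | $n\to\infty$ | $n/k\to\infty$ | $n\approx k^{d/2}$ |
| Effect curve | $n\to\infty$ | $n/k\to\infty$ | superpolynomial in $k$ |

There is thus no statistical curse of dimensionality, although the direct effects are an arbitrary function of nearly $k/2$ variables. The obstacle is computational. To estimate the curve to a fixed accuracy $\epsilon$ in polynomial time, the necessary and sufficient sample size is
$$k^{\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))}.$$

The upper bounds and the statistical lower bound are unconditional. For rare variants, the computational lower bounds hold against all polynomial-time algorithms, assuming that sparse learning parity with noise (LPN) is hard. For both rare variants and Gaussian instruments, they hold unconditionally against low-degree tests.

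## 2 Background on Instrumental Variables

We observe independent copies of $(Z,T,Y)$, where $T$ is the treatment and $Y$ is the outcome. The candidates $Z_1,\dots,Z_k$ are independent and have known marginal laws. An unknown set $V$ of them is valid, and its complement $I$ is invalid. With $U$ an unobserved variable of any dimension, the model is
$$T=S+h(Z_I,U),\qquad S=\sum_{j\in V}s_j(Z_j),\qquad Y(t)=f(t,Z_I,U),\qquad Z_V\perp(Z_I,U),$$
and $Y=Y(T)$. The functions $s_j,h,f$ are unknown. Invalid instruments may be confounded, interact with each other and modify the treatment effect. We assume $|f|\le1$ and $ET^4\le B$ for a constant $B\ge1$.

Write
$$M(s,z_I)=E[f(s+h(z_I,U),z_I,U)\mid Z_I=z_I],\qquad m(Z)=E[Y\mid Z]=M(S,Z_I).$$
Let $X_j$ be a known function of $Z_j$ with mean zero and variance one, and let $\alpha_j=E[TX_j]$ be the strength of instrument $j$. Fix an integer $r\ge1$ and a range $a_0>0$. We treat two designs.

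**Common variants.** Here $|X_j|\le B$, and each valid instrument has $Es_j=0$ and $Es_j^2\le B/k$. The first $r+1$ derivatives of $M$ in $s$ are bounded by $B$. This design covers polygenic scores. It also covers Gaussian instruments, with $X_j=\operatorname{sign}Z_j$. The *effect curve* is
$$\theta(a)=E\,Y(T+a),\qquad |a|\le a_0.$$

**Rare variants.** Here $Z_j$ is Bernoulli with probability between $1/(Bk)$ and $B/k$, $X_j$ is its standardization, and $s_j(Z_j)=Z_j$. Thus $S$ is a count, as in a burden score. No smoothness is assumed. With $N_a$ an independent Poisson variable of mean $a$, the effect curve is
$$\theta(a)=E\,Y(T+N_a),\qquad 0\le a\le a_0.$$

In both designs the *$d$th-order effect* is $\theta_d=\theta^{(d)}(0)$, for $1\le d\le r$. For common variants, $\theta_1$ is the average slope and $\theta_2$ is the average curvature. For rare variants, $\theta_d$ is the mean $d$th forward difference of $Y(\cdot)$ at $T$. The effect of raising the treatment by $d$ units is then
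$$E\,Y(T+d)-EY=\sum_{i=1}^d\binom di\theta_i.$$

If $V$ is known, these targets can be estimated by reweighting. For $u\in\mathbb R^k$ put
$$L_u=\prod_{j=1}^k(1+u_jX_j).$$
Suppose that $u$ is supported on $V$, has bounded norm and satisfies $\alpha\cdot u=1$. Weighting by $L_{au}$ raises the mean of $S$ by $a$ and leaves $(Z_I,U)$ alone. Lemma 1 in the appendix shows that $E[YL_{au}]=\theta(a)+O(k^{-1/2})$. The difficulty is to find a substitute for $u$ when $V$ is unknown.

## 3 Related work

**Inference with invalid instruments.** Majority and plurality rules for linear models are developed by Han (2008), Kang et al. (2016), Bowden et al. (2016), Hartwig et al. (2017) and Guo et al. (2018). Kang et al. (2025) give a survey, and Mei et al. (2026) treat several linear effects. Li and Guo (2020) allow a nonlinear outcome model with an index structure. Sun et al. (2023) and Guo et al. (2022) dispense with a majority by combining a constant effect with a nonlinear first stage. Under heterogeneity, Deaner (2026) shows that the median still recovers a positively weighted average of effects. We know of no earlier sample complexity for a nonlinear effect under unrestricted direct effects, nor of an earlier statistical–computational gap under the majority rule.

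**Shift interventions.** The curve $\theta$ is a stochastic-intervention parameter in the sense of Díaz Muñoz and van der Laan (2012). Identifying a policy effect by changing the law of the instruments goes back at least to Heckman and Vytlacil (2005).

**Robust and spectral estimation.** We use the filter of Diakonikolas et al. (2017a), which is known to tolerate any contamination fraction below one half (Zhu et al., 2022). The closest precedent for our Gram matrix is Damian et al. (2025), who use unfolded Hermite tensors to learn Gaussian multi-index models at the threshold $k^{d/2}$. Our regression function need not have any low-dimensional structure. We also need a relative error bound that holds for rare, heavy-tailed features.

**Computational lower bounds.** Hiding a moment-matched distribution along a random direction is due to Diakonikolas et al. (2017b). For low-degree tests see Kunisky et al. (2019) and Brennan et al. (2021). Barak and Moitra (2016) relate noisy sparse equations to a statistical threshold in tensor completion. Our task is to make the hidden object a small set of invalid instruments on which a causal conclusion depends.

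## 4 FilterIV

We assume that the valid instruments hold a majority of the strength. For a known $\kappa>0$,
$$\|\alpha_V\|^2-\|\alpha_I\|^2\ge\kappa. \tag{1}$$
Vector norms are Euclidean, and matrix norms are operator norms. The *model class* consists of all models in a given design that satisfy (1).

Fix a degree $D\ge2$ and a failure probability $\zeta$. Constants $C$ depend only on $B,\kappa,r,a_0,D,\zeta$. In this section $k$ and $n/k$ exceed such a constant, and the data are split into four folds of size $n$. Put
$$\Delta=(\log n)^{1+D/2}\sqrt{k^{D/2}/n}+k^{-1/2},\qquad \eta=C_1\Delta^2,$$
where $C_1$ is a sufficiently large constant.

For $J\subseteq\{1,\dots,k\}$ write $X^J=\prod_{j\in J}X_j$. Each observation defines a matrix $\Phi$, with one row per instrument and one column per set of size less than $D$:
$$\Phi_{j,J}=YX_jX^J\,1\{j\notin J\}.$$
The procedure has four steps.

1. Estimate $\alpha$ by the mean $\hat\alpha$ of $TX$ on the first fold.

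2. Let $\hat A$ be the mean of $\Phi$ on the second fold, and let the columns of $Q$ be an orthonormal basis of its row space. Let $\hat C$ be the mean of $\Phi Q\,1\{\|\Phi Q\|_F^2\le nk\}$ on the third fold. Let $\hat G$ be the symmetric part of $\hat CQ^\top\hat A^\top$, and set $H=\hat G+\eta\,\mathrm{Id}$.

3. Give each instrument with $\hat\alpha_j\ne0$ the point $x_j=H^{1/2}e_j/\hat\alpha_j$ and the weight $w_j=\hat\alpha_j^2$. Then repeat the following.
   - Compute the weighted mean $\bar x$, and the top eigenvalue $\Lambda$ and unit eigenvector $v$ of $\sum_jw_j(x_j-\bar x)(x_j-\bar x)^\top$.
   - Stop if $\Lambda\le24B\eta/\kappa$.
   - Otherwise put $y_j=v\cdot(x_j-\bar x)$ and multiply each $w_j$ by $1-y_j^2/\max_{i:w_i>0}y_i^2$.

4. Set $\hat u_j=w_j/(\hat\alpha_j\sum_iw_i)$, with $\hat u_j=0$ if $\hat\alpha_j=0$. Return the mean $\hat\theta(a)$ of $YL_{a\hat u}$ on the fourth fold.

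If any step is undefined, return zero.

To see why this works, consider the Wald ratio of instrument $j$ given all the others, $E[YX_j\mid Z_{-j}]/\alpha_j$. It is a function of $k-1$ variables, and all valid instruments give nearly the same function. There is far too little data to estimate these functions. However, the inner products of their low-degree parts can be estimated, and this is what Step 2 does. Step 3 needs only those inner products to find the center of the valid cluster. The vector $\hat u$ may retain invalid instruments, but only in a combination that behaves like a valid one up to degree $D$.

**Theorem 1 (polynomial time).** *Let $n\ge k^{D/2}$. FilterIV uses $O(n^4)$ arithmetic operations. For every model in the class, with probability at least $1-\zeta$,*
$$|\hat\theta^{(d)}(0)-\theta_d|\le C\Delta\quad\text{for }d\le\min(D,r),\qquad \sup_a|\hat\theta(a)-\theta(a)|\le C\Delta+(C_0/D)^{D/2},$$
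*where $C_0$ depends only on $a_0$ and $\kappa$.*

All proofs are in the appendix.

With unlimited time one can do much better, by applying the shortest-interval rule of ModeIV to sets of instruments. Let the target $\tau$ be $\theta(a)$ or $\theta_d$. For each set $W$ with $\|\hat\alpha_W\|^2\ge\kappa/2$, put $u_W=\hat\alpha_W/\|\hat\alpha_W\|^2$. On a fresh fold, let $\hat\tau(W)$ be the median of $16k$ block means of $YL_{au_W}$, or of its $d$th derivative at $a=0$. Among the sets with $\|\hat\alpha_W\|^2-\|\hat\alpha_{W^c}\|^2\ge\kappa/2$, choose $\hat W$ so that the estimates from its subsets fit in the shortest interval.

**Theorem 2 (unlimited time).** *For every model in the class, with probability at least $1-\zeta$,*
$$|\hat\tau(\hat W)-\tau|\le C\big(\sqrt{k/n}+k^{-1/2}\big).$$

## 5 Lower bounds

We now show that both theorems have the right thresholds. Take $B\ge15$ and $\kappa\le1/5$, and fix a prime $q\ge3$. Constants may now also depend on $q$ and on the target. In every model constructed below, the first stage is known and at most a fraction $1/q+o(1)$ of the instruments are invalid. With $q=101$, more than 99% are valid.

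### 5.1 Statistical limits

**Theorem 3.** *Let $\tau$ be $\theta_d$ with $2\le d\le r$, or $\theta(a)$ with $a\ne0$. In either design, for all large $k$ and all $n$, every estimator of $\tau$ has error at least $c\min\{1,\sqrt{k/n}\}$ with probability at least $1/3$ on some model in the class.*

So $n/k\to\infty$ is necessary and sufficient for uniform consistency, and Theorem 2 gives the minimax rate when $n\le k^2$.

### 5.2 Computational limits

**Assumption (sparse LPN over $\mathbb F_q$).** Draw a secret $\beta$ uniformly from $\mathbb F_q^k$. A sample is a pair $(v,b)$. The vector $v$ has a uniformly random support of size $D$ and independent uniform nonzero entries on it. The label $b$ equals $v\cdot\beta$ with probability $1/2$ and is uniform otherwise. For every $D\ge3$ and $\gamma<D/2$, every polynomial-time algorithm has advantage $o(1)$ in distinguishing $\lfloor k^\gamma\rfloor$ such samples from samples with independent uniform labels.

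The binary form of this assumption goes back to Feige (2002) and Alekhnovich (2003), and versions over larger fields are used in cryptography (Dao et al., 2023). It is supported by sum-of-squares and low-degree lower bounds (Kothari et al., 2017; Bangachev et al., 2024).

**Theorem 4.** *Assume sparse LPN over $\mathbb F_q$, and consider rare variants with $n=\lfloor k^\gamma\rfloor$. For each target below, every polynomial-time estimator and all large $k$, there is a model in the class on which the stated error occurs with probability at least $1/3$.*

1. *For $\theta_d$ or $E\,Y(T+d)-EY$, with $d\ge3$ and $\gamma<d/2$, the error is at least a positive constant.*
2. *For $\theta(a)$, with $a>0$ and any $\gamma\ge2$, the error is at least $\gamma^{-C\gamma}$, where $C$ depends only on $a$ and $q$.*

Theorem 1 with $D=d$ matches the first part. With $D=\lceil2\gamma\rceil-1$ it matches the second. As $k\to\infty$, the best polynomial-time error for $\theta(a)$ therefore stalls at a positive level, which is $\exp(-\Theta(\gamma\log\gamma))$ for large $\gamma$. Solving for $\gamma$ gives the sample size stated in the introduction.

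The next result needs no hardness assumption and covers both designs. Say that a statistic has *order $\ell$* if it is a sum of square-integrable functions of at most $\ell$ observations each. All polynomials of degree $\ell$ in the data have order $\ell$.

**Theorem 5.** *In either design, for $D\ge2$ and $0<\delta\le1$, there are a model $P_0$ with $\theta\equiv0$ and a mixture $P_1$ of models with the following properties.*

1. *With probability $1-o(1)$, the model drawn by $P_1$ lies in the class. It has $|\theta_D|\ge c\delta$ if $D\le r$. It has $|\theta(a)|\ge\delta D^{-CD}$ if $0<a^2\le D$, where $C$ does not depend on $D$.*
2. *If $n\delta^2\ell^{D/2}=o(k^{D/2})$, every statistic $F$ of order $\ell$ satisfies $|E_1F-E_0F|\le o(1)\sqrt{\operatorname{Var}_0F}$.*

The term $\sqrt{k^{d/2}/n}$ in Theorem 1 is thus also the low-degree limit. An estimator of $\theta_d$ whose error was smaller than this term by a power of $k$ would distinguish two hypotheses that no statistic of order $k^{o(1)}$ can separate.

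The same thresholds govern the dose–response function $E[Y\mid\mathrm{do}(t)]=E\,Y(t)$, which is the target of ModeIV.

**Corollary 6.** *In the common-variant design, suppose also that $t\mapsto E[Y(t)\mid Z_I,h(Z_I,U)]$ has two derivatives bounded by $B$. Fix $t$ and let $k\to\infty$. Then $E\,Y(t)$ has a uniformly consistent estimator if and only if $n/k\to\infty$. It has one that runs in polynomial time if $\log n/\log k\to\infty$. If $n\le k^\gamma$ for a fixed $\gamma$, statistics of order $k^{o(1)}$ cannot separate, in the sense of Theorem 5, a model with $E\,Y(t)=0$ from a mixture under which $E\,Y(t)\ge c_\gamma>0$ with probability $1-o(1)$.*

## 6 Discussion and Limitations

Invalid instruments can distort a nonlinear effect through interactions of order $D$ while looking like valid instruments at every lower order. Such behavior can be exposed with about $k$ observations, but exposing it efficiently takes about $k^{D/2}$. Theorem 4 applies to any polynomial-time ensemble, so a better base learner or voting rule will not remove the barrier. An analyst must restrict how invalid instruments act, bring outside knowledge of the valid set, or settle for low-order features of the curve. Average slope and curvature need only $k\operatorname{polylog}k$ observations.

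A strict majority cannot be dropped. Let $T=S_1+S_2$ be the normalized sum of $k$ Gaussian instruments, split into equal halves, and let $E[Y\mid Z]=\sin(S_1-S_2)$. Either half could be the valid one, and the two choices give $\theta_1=\pm e^{-1/2}$.

Our results have several limitations. We assume independent instruments with known marginals, bounded outcomes, and a first stage that is additive in the valid instruments. The constants grow exponentially in $a_0^2/\kappa$, and we have not tuned FilterIV or tested it on data. We do not claim that the approximation term $k^{-1/2}$ is sharp. Finally, hardness against all efficient algorithms is proved only for rare variants. In the common-variant design, our lower bounds use Gaussian instruments, and the computational one covers only low-degree tests.

## Broader Impact

Nonlinear IV estimates inform advice about safe and beneficial levels of an exposure. Our results show that agreement among many instruments can be weak evidence for the shape of a curve. The lower bounds are worst-case statements and do not show that any particular study is wrong. They do suggest that studies should state which interactions of invalid instruments they rule out.

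## A Appendix

### A.1 Reweighting valid instruments

The monomials $X^J$ are orthonormal, and $L_u=\sum_Ju^JX^J$. For a square-integrable function $g$ of $Z$, define
$$g[J]=E[gX^J],\qquad \tilde g_d(u)=\sum_{|J|=d}g[J]u^J,\qquad \tilde g(u)=\sum_d\tilde g_d(u)=E[gL_u].$$
Since $\sum_{|J|=d}(u^J)^2\le\|u\|^{2d}/d!$, the Bessel and Cauchy–Schwarz inequalities give
$$|\tilde g_d(u)|\le\frac{\|g\|_2\|u\|^d}{\sqrt{d!}},\qquad EL_u^2\le e^{\|u\|^2},\qquad|\tilde g(u)|\le\|g\|_2e^{\|u\|^2/2}. \tag{2}$$

Let $\nabla_jg=E[X_jg\mid Z_{-j}]$ and $\nabla_u=\sum_ju_j\nabla_j$. Then $(\nabla_jg)[J]=g[J\cup\{j\}]\,1\{j\notin J\}$. Hence $\widetilde{\nabla_ug}$ is the derivative of $\tilde g$ in the direction $u$.

In both designs $X_j^2\le Bk$, so
$$E\exp\big(\|X\|^2/(Bk)\big)\le\big(1+(e-1)/(Bk)\big)^k\le e^2.$$
Writing $X^{(i)}$ for the $i$th observation, it follows that
$$E\|X\|^4\le Ck^2,\qquad E\max_{i\le n}(1+\|X^{(i)}\|^2)^D\le C(k\log n)^D. \tag{3}$$
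Thus $E\|\hat\alpha-\alpha\|^2\le E[T^2\|X\|^2]/n\le Ck/n$. Also $\|\alpha\|^2\le ET^2\le B$. With probability at least $1-\zeta/3$, therefore,
$$\|\hat\alpha-\alpha\|\le C\sqrt{k/n},\qquad\|\hat\alpha\|^2\le2B,\qquad\|\hat\alpha_V\|^2-\|\hat\alpha_I\|^2\ge\kappa/2. \tag{4}$$
In the proofs of the upper bounds we condition on a first fold that satisfies (4). Put $\xi=\sqrt{k/n}+k^{-1/2}$.

For common variants, let $\mathcal L=\partial_s$ and $\mathcal P_aF(s,z_I)=F(s+a,z_I)$. For rare variants, let $\mathcal L$ be the forward difference in $s$ and $\mathcal P_aF(s,z_I)=EF(s+N_a,z_I)$. We identify $F$ with the random variable $F(S,Z_I)$. In both designs,
$$\partial_a\mathcal P_aM=\mathcal L\mathcal P_aM,\qquad\theta(a)=E\,\mathcal P_aM,\qquad\theta_d=E\,\mathcal L^dM.$$
Call $F$ *regular* if $F$, $\mathcal LF$ and $\mathcal L^2F$ are bounded by a constant. The functions $\mathcal P_aM$, and $\mathcal L^iM$ for $i<r$, are regular.

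**Lemma 1.** *If $F$ is regular and $u$ is supported on $V$, then*
$$\|\nabla_uF-(\hat\alpha\cdot u)\mathcal LF\|_2\le C\xi\|u\|. \tag{5}$$
*If also $\hat\alpha\cdot u=1$ and $\|u\|^2\le2/\kappa$, then $\sup_a|\tilde m(au)-\theta(a)|\le C\xi$ and $|d!\,\tilde m_d(u)-\theta_d|\le C\xi$ for $d\le r$. With $\alpha$ in place of $\hat\alpha$, the same bounds hold with $k^{-1/2}$ in place of $\xi$.*

*Proof.* Let $j\in V$ and $S_{-j}=S-s_j(Z_j)$. By independence, $\alpha_j=E[s_jX_j]$, so $|\alpha_j|\le\|s_j\|_2\le\sqrt{B/k}$.

For common variants, Taylor expansion about $S_{-j}$ gives
$$\nabla_jF=\alpha_j\mathcal LF(S_{-j},Z_I)+O(Es_j^2).$$
For rare variants this holds with no remainder. In both designs, $|\mathcal LF(S_{-j},Z_I)-\mathcal LF(S,Z_I)|\le C|s_j|$. Hence $\|\nabla_jF-\alpha_j\mathcal LF\|_2\le C/k$. Sum over $j$ using $\sum_j|u_j|\le\sqrt k\|u\|$, and replace $\alpha$ by $\hat\alpha$ using (4). This proves (5).

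Now let $F_b=\mathcal P_{a-b}M$. The function $b\mapsto\tilde F_b(bu)$ equals $\theta(a)$ at $b=0$ and $\tilde m(au)$ at $b=a$. Its derivative is $E[(\nabla_uF_b-\mathcal LF_b)L_{bu}]$, which is $O(\xi)$ by (2) and (5).

Finally, take $F=\mathcal L^{d-i}M$ with $1\le i\le d$. Euler's identity for homogeneous polynomials, followed by (2) and (5), gives
$$i!\,\tilde F_i(u)=(i-1)!\,(\widetilde{\nabla_uF})_{i-1}(u)=(i-1)!\,(\widetilde{\mathcal LF})_{i-1}(u)+O(\xi).$$
Chaining these from $i=d$ down to $i=1$ gives $d!\,\tilde m_d(u)=E\mathcal L^dM+O(\xi)$. ∎

### A.2 Proof of Theorem 1

Let $A=E\Phi$ and $G=AA^\top$. The vector $A^\top u$ lists the coefficients $(\nabla_um)[J]$ for $|J|<D$. Call $u$ a *valid contrast* if it is supported on $V$ and $\hat\alpha\cdot u=0$. By Bessel's inequality and (5), valid contrasts satisfy
$$u^\top Gu\le C\xi^2\|u\|^2. \tag{6}$$

**Lemma 2.** *With probability at least $1-\zeta/3$, we have $\tfrac12G\preceq H\preceq\tfrac32G+2\eta\,\mathrm{Id}$.*

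*Proof.* For unit vectors $u$ and $v$, orthonormality and $|Y|\le1$ give
$$E(u^\top\Phi v)^2\le\sum_{|J|\le D}\Big(\sum_{j\in J}u_jv_{J\setminus\{j\}}\Big)^2\le D. \tag{7}$$
Also $\|\Phi\|_F^2\le(1+\|X\|^2)^D$.

We use the main theorem of Tropp (2016). Let $\Sigma$ be a sum of independent centered $k\times p$ matrices $\Sigma_i$, and let $c_*=4(1+2\lceil\log(k+p)\rceil)$. Then
$$(E\|\Sigma\|^2)^{1/2}\le\big(c_*\max\{\|E\Sigma\Sigma^\top\|,\|E\Sigma^\top\Sigma\|\}\big)^{1/2}+c_*\big(E\max_i\|\Sigma_i\|^2\big)^{1/2}.$$
All our matrices have $p\le2k^{D-1}\le2n^2$ columns. If $\Psi$ satisfies the bound (7), then $\|E\Psi\Psi^\top\|\le Dp$ and $\|E\Psi^\top\Psi\|\le Dk$. So the mean $\bar\Psi$ of $n$ independent copies satisfies
$$E\|\bar\Psi-E\Psi\|\le C\log n\left(\sqrt{\frac{\max(k,p)}n}+\frac{(E\max_i\|\Psi_i\|^2)^{1/2}}n\right). \tag{8}$$

Let $N=\hat A-A$. Let the columns of $Q_0$ be an orthonormal basis of the row space of $A$; there are at most $k$ of them. Apply (8) to $\Phi$ and to $\Phi Q_0$, using (3) and $k\le k^{D/2}\le n$. This gives
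$$E\|N\|\le C(\log n)^{1+D/2}\sqrt{k^{D-1}/n},\qquad E\|NQ_0\|\le C(\log n)^{1+D/2}\sqrt{k^{D/2}/n}.$$

Next condition on the second fold, and let $N'=\hat C-AQ$. By (7), $E\|\Phi Q\|_F^2\le Dk^2$, so an observation is truncated with probability at most $Dk/n$. By Cauchy–Schwarz and (7), truncation changes the expectation by at most $D\sqrt{k/n}$ in operator norm. The truncated matrix satisfies (7) and has norm at most $\sqrt{nk}$. Hence (8) gives
$$E\|N'\|\le C\log n\sqrt{k/n}.$$
By Markov's inequality, with probability at least $1-\zeta/3$ all three norms obey their bounds, with larger constants.

Since $QQ^\top\hat A^\top=\hat A^\top$,
$$u^\top(\hat G-G)u=(A^\top u)\cdot(N^\top u)+u^\top N'Q^\top(A+N)^\top u.$$
The vector $A^\top u$ lies in the span of $Q_0$. Therefore
$$
\begin{aligned}
|u^\top(\hat G-G)u|&\le(\|NQ_0\|+\|N'\|)\,\|A^\top u\|\,\|u\|+\|N'\|\,\|N\|\,\|u\|^2\\
&\le\tfrac12u^\top Gu+C(\log n)^{D+2}\,\frac{k^{D/2}}n\,\|u\|^2.
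\end{aligned}
$$
The last term is at most $\eta\|u\|^2$ when $C_1$ is large. ∎

Since $\xi\le\Delta$, Lemma 2 and (6) show that, for large $C_1$, every valid contrast has $u^\top Hu\le\sigma^2\|u\|^2$ with $\sigma^2=3\eta$. Recall that $u_V=\hat\alpha_V/\|\hat\alpha_V\|^2$.

**Lemma 3.** *On the event of Lemma 2, Step 3 stops after at most $k$ updates, with $\|\hat u\|^2\le2/\kappa$ and $\|A^\top(\hat u-u_V)\|\le C\Delta$.*

*Proof.* Ignore the instruments with $\hat\alpha_j=0$. Let $x_*=H^{1/2}u_V$, and let $\Pi$ be the orthogonal projection onto the valid contrasts. For $j\in V$ and any unit vector $v$, the $j$th coordinate of $\Pi H^{1/2}v$ is $\hat\alpha_j\,v\cdot(x_j-x_*)$. Weights only decrease, so at every iteration
$$\sum_{j\in V}w_j\big(v\cdot(x_j-x_*)\big)^2\le\|\Pi H\Pi\|\le\sigma^2. \tag{9}$$

Write $w(V)$ and $w(I)$ for the total weights of the two sets. We claim that $w(V)-w(I)\ge\kappa/2$ throughout. This holds initially by (4). Suppose it holds at the start of an iteration. With $\varepsilon=\kappa/(4B)$, we then have $w(I)/w(V)\le1-\varepsilon$.

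Split $\Lambda=\sum_jw_jy_j^2$ into the parts $\Lambda_V$ and $\Lambda_I$ from the two sets. A weighted mean minimizes the weighted sum of squares, so (9) gives the first inequality below. The second follows from $\sum_jw_jy_j=0$ and Cauchy–Schwarz:
$$\Lambda_V\le\sigma^2+\frac{\big(\sum_{j\in V}w_jy_j\big)^2}{w(V)}\le\sigma^2+(1-\varepsilon)\Lambda_I.$$
If $\Lambda_V>\Lambda_I$, then $\Lambda<2\sigma^2/\varepsilon=24B\eta/\kappa$ and the algorithm stops. So at every update $\Lambda_V\le\Lambda_I$. The weights removed from $V$ and $I$ are proportional to these two numbers, which proves the claim.

Each update sets a positive weight to zero, so there are at most $k$ updates. At the end, $w_j\le\hat\alpha_j^2$ gives $\|\hat u\|^2\le1/\sum_jw_j\le2/\kappa$. For every unit vector $v$, the triangle inequality in $\ell^2(w)$ on $V$, together with (9), gives
$$\sqrt{w(V)}\,|v\cdot(\bar x-x_*)|\le\sqrt\Lambda+\sigma\le C\Delta.$$
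The result follows because $\bar x-x_*=H^{1/2}(\hat u-u_V)$ and $G\preceq2H$. ∎

We now prove the theorem. Let $e=\hat u-u_V$. Every point $\mu$ of the segment from $u_V$ to $\hat u$ has $\|\mu\|^2\le2/\kappa$. For $1\le d\le D$, the derivative of $\tilde m_d$ at $\mu$ in the direction $e$ is $\sum_{|J|=d-1}(A^\top e)_J\,\mu^J$. By Lemma 3 and Cauchy–Schwarz,
$$|\tilde m_d(\hat u)-\tilde m_d(u_V)|\le C\Delta\qquad(d\le D).$$

Put $b=a_0\sqrt{2/\kappa}$. By (2), the degrees above $D$ contribute to $|\tilde m(a\hat u)-\tilde m(au_V)|$ at most
$$2\sum_{d>D}\frac{b^d}{\sqrt{d!}}\le\frac{2b^D}{\sqrt{D!}}\sum_{i\ge1}\frac{b^i}{\sqrt{i!}}\le(C_0/D)^{D/2}.$$
By Lemma 1, $\tilde m(au_V)$ is within $C\xi$ of $\theta(a)$, and $d!\,\tilde m_d(u_V)$ is within $C\xi$ of $\theta_d$.

It remains to bound the noise from the fourth fold. Given $\hat u$, the coefficient of $a^d$ in $\hat\theta$ has mean $\tilde m_d(\hat u)$ and variance at most $(2/\kappa)^d/(n\,d!)$. Summing the standard deviations gives $E\sup_a|\hat\theta(a)-\tilde m(a\hat u)|\le Cn^{-1/2}$, and the same bound holds for the first $D$ derivatives at zero. Markov's inequality now gives the stated errors.

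Step 2 takes $O(nk^{D+1})$ operations. Step 3 takes $O(k^4)$, counting an eigendecomposition as cubic. Both are $O(n^4)$ because $k^D\le n^2$, and the other steps cost less. ∎

### A.3 Proof of Theorem 2

Each $u_W$ has squared norm at most $2/\kappa$, so the variables being averaged have bounded variance. By Chebyshev's inequality, a block mean is within $C\sqrt{k/n}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $e^{-2k}$. A union bound covers all $2^k$ sets.

By Lemma 1, we then have $|\hat\tau(W)-\tau|\le C\xi$ for every $W\subseteq V$ with $\|\hat\alpha_W\|^2\ge\kappa/2$. The set $V$ is a candidate by (4), and its interval has length at most $2C\xi$. Hence so does the interval of $\hat W$. Moreover,
$$\|\hat\alpha_{\hat W\cap V}\|^2\ge\|\hat\alpha_{\hat W}\|^2+\|\hat\alpha_V\|^2-\|\hat\alpha\|^2\ge\kappa/2.$$
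That interval therefore contains both $\hat\tau(\hat W)$ and $\hat\tau(\hat W\cap V)$, so $|\hat\tau(\hat W)-\tau|\le3C\xi$. ∎

### A.4 The hard models

Fix $D\ge2$ and $0<\delta\le1$. Put each instrument in $I$ independently with probability $1/q$. Let $\psi_j=1$ on $I$ and $\psi_j=-1/(q-1)$ on $V$, so that $E\psi_j=0$.

Potential outcomes take the values $\pm1$, and we specify their means given $Z_I$. They are realized as the sign of that mean minus $U$, where $U$ is uniform on $[-1,1]$ and independent of $Z$. In each design we obtain $E[Y\mid Z]=\delta g_I(Z)$ for a function $g_I$ given below. Let $P_1$ be the mixture over $I$. Let $P_0$ be the model with $\delta=0$, in which every instrument is valid and every target is zero. Limits below are taken as $k\to\infty$ with $|I|/k\to1/q$, which holds in probability.

**Rare variants.** Let $Z_j$ be Bernoulli$(1/k)$, $T=\sum_jZ_j$ and $S_I=\sum_{j\in I}Z_j$. Give $Y(t)$ the mean
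$$\delta\,1\{t=D\ge S_I\}\,(1-q)^{-(D-S_I)}.$$
This depends only on $t$ and $Z_I$, and it gives
$$g_I(Z)=1\{T=D\}\prod_{j:Z_j=1}\psi_j.$$
The pair $(S,S_I)$ converges in total variation to independent Poisson variables with means $1-1/q$ and $1/q$. By the binomial theorem,
$$\frac{\theta(a)}\delta\to\frac{e^{-1-a}}{D!}\Big(\frac1q-\frac{1-1/q+a}{q-1}\Big)^D=\frac{e^{-1-a}}{D!}\Big(\frac a{1-q}\Big)^D. \tag{10}$$
Derivatives at zero also converge, since they are expectations of fixed bounded functions of $(S,S_I)$. So $\theta_d/\delta\to0$ for $d<D$, and $\theta_D/\delta\to e^{-1}(1-q)^{-D}$. We have $ET^4\le15$, and the left side of (1) tends to $1-2/q>1/5$.

**Common variants.** Let $Z_j$ be standard normal, $X_j=\operatorname{sign}Z_j$, $T=k^{-1/2}\sum_jZ_j$ and $S_I=k^{-1/2}\sum_{j\in I}Z_j$. Let $\epsilon_1,\dots,\epsilon_D$ be independent uniform signs, $\omega=1/(2\sqrt D)$ and $R=\omega\sum_l\epsilon_l$. Define
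$$\varphi(x)=c_r\,\mathrm i^{-D}\,E\big[\epsilon_1\cdots\epsilon_D\,e^{\mathrm iRx+R^2/2}\big].$$
This function is real, by the symmetry $\epsilon\mapsto-\epsilon$. Since $Ee^{R^2}\le\sqrt2$, we can choose $c_r>0$, depending only on $r$, so that $\varphi$ and its first $r+1$ derivatives are bounded by one. For a standard normal variable $\mathcal N$,
$$E\varphi(\mathcal N+x)=c_r\sin^D(\omega x). \tag{11}$$
The left side equals $\sum_dE[\varphi(\mathcal N)\mathrm{He}_d(\mathcal N)]\,x^d/d!$. So the Hermite coefficients of $\varphi$ of degree less than $D$ vanish.

Put $\nu=-\psi/\|\psi\|$ and $\lambda=\sqrt k/((q-1)\|\psi\|)$. Then $1/(q-1)\le\lambda\le1$ and $\nu\cdot Z=\lambda(T-qS_I)$. Give $Y(t)$ the mean $\delta\varphi(\lambda(t-qS_I))$, so that $g_I(Z)=\varphi(\nu\cdot Z)$. By (11),
$$\theta(a)=\delta c_r\sin^D(\omega\lambda a),\qquad\theta_D=\delta c_rD!\,(\omega\lambda)^D. \tag{12}$$
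The moment and smoothness bounds hold, and the left side of (1) tends to $(2/\pi)(1-2/q)>1/5$.

Also $\lambda^2\to1/(q-1)$, so the variance of $q\lambda S_I$ tends to $1+1/(q-1)$. Using (11) again,
$$\frac{E\,Y(t)}\delta\to c_r\,E\sin^D\Big(\frac{\omega(t+\mathcal N)}{\sqrt{q-1}}\Big), \tag{13}$$
which is positive when $D$ is even.

**Correlations.** Let $I'$ be an independent copy of $I$, with vectors $\psi'$ and $\nu'$. Put
$$K=E_Z[g_Ig_{I'}],\qquad\rho=\psi\cdot\psi'/k,\qquad\Gamma=1+\sqrt k\,|\rho|.$$
By Hoeffding's lemma, $Ee^{\Gamma^2/8}\le C$ and $E\Gamma^p\le(Cp)^{p/2}$ for $p\ge1$. We claim that in both designs
$$|K|\le Ck^{-D/2}\Gamma^D\le C'\Gamma^2/k. \tag{14}$$
The second inequality holds because $\Gamma\le2\sqrt k$.

For common variants, the Hermite expansion gives $|K|\le|\nu\cdot\nu'|^D\le(q^2|\rho|)^D$.

For rare variants, $K$ is $k^{-D}(1-1/k)^{k-D}$ times the $D$th elementary symmetric polynomial in the numbers $\psi_j\psi'_j$. By Newton's identities, that polynomial is a fixed linear combination of products of power sums whose degrees add up to $D$. The first power sum is $k\rho$, and the others have absolute value at most $k$. So the $i$th has absolute value at most $(\sqrt k\,\Gamma)^i$. This proves (14).

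### A.5 Proofs of Theorems 3 and 5

Given $I$, one observation has likelihood ratio $1+\delta Yg_I(Z)$ with respect to $P_0$. The likelihood ratio of $n$ observations under $P_1$ is therefore
$$\sum_{O\subseteq\{1,\dots,n\}}\delta^{|O|}\,E_I\prod_{i\in O}Y^{(i)}g_I(Z^{(i)}).$$
Under $P_0$ the outcomes are independent uniform signs. So the summands are orthogonal, and the one indexed by $O$ has squared norm $\delta^{2|O|}EK^{|O|}$. That summand is also orthogonal to every function that omits an observation in $O$.

*Theorem 3.* Take $D=d$ for the target $\theta_d$, and $D=\max(2,\lceil a^2\rceil)$ for the target $\theta(a)$. Take $\delta^2=c\min(1,k/n)$ with $c$ small. By (14),
$$\chi^2(P_1,P_0)=E(1+\delta^2K)^n-1\le Ee^{C'c\Gamma^2}-1\le1/100.$$
No test then has advantage above $1/20$.

By (10) and (12), with probability $1-o(1)$ the model drawn by $P_1$ is in the class and has $|\tau|\ge2c'\delta$. Suppose an estimator had error below $c'\delta$ with probability above $2/3$ on every model in the class. The test $1\{|\hat\tau|\ge c'\delta\}$ would have advantage at least $1/3-o(1)$, which is a contradiction. ∎

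*Theorem 5.* Part 1 follows from (10) and (12), using $|\sin x|\ge|x|/2$ for $|x|\le1$.

For part 2, only the summands with $1\le|O|\le\ell$ contribute to $E_1F-E_0F$. By Cauchy–Schwarz, (14) and the moment bound on $\Gamma$,
$$(E_1F-E_0F)^2\le\operatorname{Var}_0F\sum_{i=1}^\ell\binom ni\delta^{2i}EK^i\le\operatorname{Var}_0F\sum_{i\ge1}\big(Cn\delta^2(\ell/k)^{D/2}\big)^i.$$
The last sum is $o(1)$. ∎

### A.6 Proof of Theorem 4

We turn at most $n$ sparse LPN samples of sparsity $D$ into $n$ observations. Each observation is generated as follows.

1. Draw $T$ from the Binomial$(k,1/k)$ law.
2. If $T=D$, take a fresh sample $(v,b)$ and let $Z$ be the indicator of the support of $v$. Otherwise let $Z$ indicate a uniformly random set of size $T$, and draw $b$ uniformly.
3. Draw $Y\in\{\pm1\}$ with mean $1\{b=0\}-1/q$. Output $(Z,T,Y)$.

The coordinates of $Z$ are independent Bernoulli$(1/k)$ variables. If the labels are uniform, the output has law $P_0$.

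Otherwise let $I=\{j:\beta_j=0\}$, which contains each instrument independently with probability $1/q$. Given $\beta$ and the support of $v$, the value $v\cdot\beta$ is a sum of $S$ independent uniform nonzero elements of $\mathbb F_q$. Each nontrivial additive character has mean $-1/(q-1)$ on such an element. Hence
$$P(v\cdot\beta=0\mid\beta,Z)=\frac1q+\frac{q-1}q(1-q)^{-S}.$$
Given $\beta$, the outputs are thus independent and satisfy
$$E[Y\mid Z,\beta]=\frac{q-1}{2q}\,1\{T=D\}(1-q)^{-S}=\frac{q-1}{2q}\,g_I(Z).$$
This is exactly the law $P_1$ for rare variants, with $\delta=(q-1)/(2q)$. So when $\gamma<D/2$, the assumption implies that polynomial-time tests between $P_0$ and $P_1$ have advantage $o(1)$.

For part 1, take $D=d$. By (10), both targets tend under $P_1$ to $\delta e^{-1}(1-q)^{-d}\ne0$. For part 2, take $D=\lfloor2\gamma\rfloor+1$. Then $|\theta(a)|$ tends to $\delta e^{-1-a}(a/(q-1))^D/D!$, which exceeds $3\gamma^{-C\gamma}$ for a suitable $C=C(a,q)$. All the targets vanish under $P_0$.

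If an estimator violated either conclusion for infinitely many $k$, thresholding it as in the proof of Theorem 3 would give advantage at least $1/3-o(1)$ along those $k$. This contradicts the assumption. ∎

### A.7 Proof of Corollary 6

Let $p$ be a smooth probability density supported on $[t-b,t+b]$. The potential outcomes $Y(t')p(t')/\|p\|_\infty$ satisfy the common-variant design with $r=1$ and a larger constant $B$. Up to the factor $\|p\|_\infty$, their effect curve is
$$\theta^p(a)=E[Y(T+a)\,p(T+a)].$$
By Fubini's theorem and a change of variables,
$$\int_{-a_0}^{a_0}\theta^p(a)\,da=E\int Y(t')p(t')\,1\{|t'-T|\le a_0\}\,dt'.$$
This differs from $E\,Y(t)$ by at most $Bb+P(|T|>a_0-|t|-b)$. The difference is uniformly small when $b$ is small and $a_0$ is large. Since $\theta^p$ is Lipschitz, a finite Riemann sum approximates the integral uniformly over the class.

Estimate the terms of that sum by Theorem 2, or by Theorem 1 with a large fixed $D$. For each integer $i$, this gives an estimator with error at most $1/i$ with probability at least $1-1/i$. In the first case the guarantee holds once $k$ and $n/k$ are large enough. In the second it holds once $k$ and $\log n/\log k$ are large enough. Letting $i$ grow slowly proves both sufficiency claims, and in the second case keeps the running time polynomial.

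If $n/k$ is bounded along a subsequence, the proof of Theorem 3 applies with $D=2$ and a constant $\delta$. By (13), no estimator is uniformly consistent. If $n\le k^\gamma$, take an even $D>2\gamma$ and $\delta=1$. The last claim then follows from Theorem 5 and (13). ∎
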